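# A Note on Split Rank of Intersection Cuts beyond Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey proved that an intersection cut has split rank at least $\lceil\log_2 l\rceil$ if a restricted lattice-free set, built from a simplex, has $l$ integer points on its boundary with no two on the same facet. For a cut from $m$ rows this bound never exceeds $\lceil\log_2(m+1)\rceil$. We give a lower bound that needs no simplex and contains Dey's bound. It is exact once the integer variables are confined to the convex hull of the chosen points.

We then consider cuts of split rank $k$ from a lattice-free polytope that has a column pointing to each vertex and $l$ integer points in the relative interiors of distinct facets. If these facets are pairwise adjacent, then $2^k\ge l$, and $l$ can be $2^{m-4}$. For arbitrary facets, $\binom{m+k}{k}\ge l$ whenever the fractional point avoids an algebraic hypersurface. The rank is then at least linear in $m$ if $l$ is exponential in $m$. For 0-1 points the inequality improves to $\sum_{i\le k}\binom mi\ge l$, which is best possible up to one round.

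---

General-purpose cutting planes for mixed integer programs are often measured against *split cuts* (Balas [2], Cook, Kannan and Schrijver [8]). One such measure is the *split rank*, the number of rounds of split cuts needed to derive a given inequality. A large lower bound on the rank shows that generating the inequality directly achieves something that a few rounds of split cuts cannot.

We consider the set

$$x=f+\sum_{i=1}^n r^iy_i,\qquad x\in\mathbb Z^m,\ y\in\mathbb R^n_+, \tag{1}$$

with $r^i\in\mathbb Q^m$ and $f\in\mathbb Q^m\setminus\mathbb Z^m$, and the *intersection cut* (Balas [1]) obtained from a lattice-free convex set $P$. Dey [13, Theorem 8] bounded its split rank from below by $\lceil\log_2 l\rceil$, where $l$ counts integer points on different facets of a subset of $P$. His proof moves points along one fixed direction, supplied by a simplex inscribed in $P$. This forces $l\le m+1$, although $P$ itself may have $2^m$ facets with an integer point inside each. The simplex cannot simply be dropped: Example 3 is a cut of rank 1 with $2^m$ such facets.

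In this note, we replace the fixed direction by a recursively defined cone of directions. The resulting bound (Theorem 7) makes no assumption on the columns of (1). Like Dey's bound, it survives the addition of linear constraints on $x$ that keep the chosen points feasible, and it is the largest bound with this property. For simplices it combines Dey's theorem with the infinite rank result of Li and Richard [15], as asked for in [13, Section 3].

Our main results evaluate the rank beyond simplices. Suppose that $P$ is a polytope, that a column points from $f$ to each vertex, and that $l$ integer points lie in the relative interiors of distinct facets. If the cut has split rank $k$, then the following hold.

- If the $l$ facets are pairwise adjacent, then $2^k\ge l$ for every $f$ (Theorem 10).
- For arbitrary facets and all $f$ outside an algebraic hypersurface, $\binom{m+k}{k}\ge l$. If the points are 0-1 vectors, then $\sum_{i\le k}\binom mi\ge l$, so that $l=2^m$ gives $k\ge m$ (Theorem 13).
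- If $P$ is maximal lattice-free, no constraints are added to (1), and $f$ lies on no hyperplane spanned by vertices of $P$, then $2^k\ge m+1$ (Theorem 14).

The second result rests on the fact that the normalized facet normals of $P$, viewed as a function of the integer points on the facets, form a polynomial of degree at most $k$.

Section 1 fixes notation and reviews earlier work. Section 2 proves the bounds, examines their tightness and applies them to the octahedral cut. Section 3 lists what remains open.

## 1 Split Rank: Definition and Literature Review

Let $R$ be the matrix with columns $r^i$. Since $y$ determines $x$, we work in the space of the $y$-variables and write $x(y)=f+Ry$. As in [13, Corollary 9], we allow a possibly empty system of rational *side constraints* $Ax\le b$. Put

$$M^0=\{y\in\mathbb R^n_+\mid Ax(y)\le b\},\qquad M^{\mathbb Z}=\{y\in M^0\mid x(y)\in\mathbb Z^m\}.$$

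An affine function $u$ on $\mathbb R^m$ is *integral* if all its coefficients, including the constant, are integers. It defines the split disjunction $(u\le0)\vee(u\ge1)$.

**Definition 1 (Split closure)** *For $k\ge0$ let $M^k_u=\operatorname{conv}\{y\in M^k\mid u(x(y))\notin(0,1)\}$, and let $M^{k+1}$ be the intersection of the sets $M^k_u$ over all integral $u$.*

**Definition 2 (Split rank)** *The split rank of an inequality valid for $M^{\mathbb Z}$ is the least $k$ for which it is valid for $M^k$. It is infinite if there is no such $k$.*

All the sets $M^k$ and $M^k_u$ are convex and contain $M^{\mathbb Z}$.

With $m$ binary variables the split rank is at most $m$ (Balas [2]), and Cornuéjols and Li [9] show that this can be attained. Dash and Dubey [10] give further polytopes of linear rank. For pure integer polyhedra, Conforti *et al.* [7] characterize the integer hulls with relaxations of arbitrarily large rank, and Bhardwaj and Narayanan [5] prove an upper bound polynomial in the input length. With continuous variables the rank can be infinite (Cook *et al.* [8], Li and Richard [15]).

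For (1), Dash and Günlük [11] bound the rank of mixing inequalities from above, and Dey and Louveaux [14] determine which two-row facets have finite rank. Basu, Cornuéjols and Margot [4] characterize finite rank for any number of rows when $P$ is a rational polytope with a column pointing to each vertex. Del Pia [12] extends this to general mixed integer sets. These characterizations separate finite from infinite rank, whereas we ask how large a finite rank must be. To the best of our knowledge, the closest result on this question is that of Dey [13].

We take the halving argument from [13] and the notion of a 2-partition from [4]. Our treatment of splits that induce no 2-partition adapts arguments of [4, 7, 8].

## 2 Lower Bounds on Split Rank

Let $P\subseteq\mathbb R^m$ be a closed convex set whose interior contains $f$ and no integer point. The intersection cut is

$$\alpha^Ty\ge1,\qquad\text{where }\alpha_i=\pi^P(r^i)\text{ and }\pi^P(r)=\inf\{t>0\mid f+r/t\in P\}. \tag{2}$$

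We write $e^j$ for a unit vector and $\bar1$ for the all-ones vector.

**Example 3** Let $P=\{x\mid\sum_j|2x_j-1|\le m\}$ and $f=\frac12\bar1$, and let the columns be $\pm e^1,\dots,\pm e^m$. Each of the $2^m$ facets of $P$ has a 0-1 point in its relative interior. The disjunction on $x_j$ gives the split cut $\sum_i2|r^i_j|y_i\ge1$. Since $\pi^P(r)=\frac2m\sum_j|r_j|$, the cut (2) is the average of these $m$ cuts, and its rank is 1. See Bodur *et al.* [6] for the strength that split cuts gain from additional continuous variables. □

### 2.1 General Lower Bound

The argument has two steps.

- Step 1: To each set of points that satisfy (2) at equality we attach cones $T_0\supseteq T_1\supseteq\cdots$.
- Step 2: We show that the barycenter of these points can be moved in any direction of $T_k$ without leaving $M^k$.

An integer point $z$ is *tight* if $z=x(y^z)$ for some $y^z\in M^0$ with $\alpha^Ty^z=1$. Fix a finite nonempty set $U$ of tight points, together with such vectors $y^z$.

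**Definition 4 (2-partition)** *A 2-partition of $I\subseteq U$ is a partition into nonempty sets $I_0,I_1$ such that some integral affine function equals $0$ on $I_0$ and $1$ on $I_1$.*

For nonempty $I\subseteq U$ we use the following notation.

- $\bar y^I$ is the average of the vectors $y^z$, $z\in I$.
- $C(I)$ is the support of $\bar y^I$. We write $C(z)$ for $C(\{z\})$.
- $N(I)$ is the linear span of the differences $y^z-y^{z'}$ with $z,z'\in I$.

**Definition 5** *Define convex cones by*

$$T_0(I)=\{d\in\mathbb R^n\mid Rd\in RN(I),\ d_i\ge0\ \ \forall i\notin C(I)\},$$

$$T_{k+1}(I)=T_k(I)\cap\bigcap_{\{I_0,I_1\}}\big(T_k(I_0)+T_k(I_1)+N(I)\big), \tag{3}$$

*where the intersection runs over the 2-partitions of $I$, if there are any. Let $\rho(U)$ be the least $k$ such that $\alpha^Td\ge0$ for all $d\in T_k(U)$, and let $\rho(U)=\infty$ if there is none.*

Call $d$ a *feasible direction* of a convex set $H$ at $y\in H$ if $y+\delta d\in H$ for some $\delta>0$. The feasible directions form a convex cone. Because $\bar y^I$ gives positive weight to every $y^z$ with $z\in I$, we have the following fact.

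(∗) If $H$ contains all $y^z$ with $z\in I$, then its feasible directions at $\bar y^I$ include $N(I)$. They also include its feasible directions at $\bar y^J$, for every nonempty $J\subseteq I$.

**Proposition 6** *Every $d\in T_k(I)$ is a feasible direction of $M^k$ at $\bar y^I$.*

**Proof:** Let $d\in T_0(I)$. For small $\delta>0$ the point $\bar y^I+\delta d$ is nonnegative and its image under $x(\cdot)$ lies in $\operatorname{conv}(I)$. Hence it belongs to $M^0$.

Assume the statement for $k$, and let $d\in T_{k+1}(I)$. Since $d\in T_k(I)$, we can fix $\delta>0$ with $p:=\bar y^I+\delta d\in M^k$. Note that $x(p)\in\operatorname{aff}(I)$. Let $u$ be integral.

*Case 1: $u$ defines a 2-partition $\{I_0,I_1\}$ of $I$.* Put

$$H=\operatorname{conv}\{y\in M^k\mid x(y)\in\operatorname{aff}(I_0)\cup\operatorname{aff}(I_1)\}\subseteq M^k_u.$$

By induction, the vectors of $T_k(I_j)$ are feasible directions of $H$ at $\bar y^{I_j}$ for $j=0,1$. By (3) and (∗), $d$ is a feasible direction of $H$ at $\bar y^I$. The set $H$ depends only on the 2-partition.

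*Case 2: $u$ defines no 2-partition of $I$.* We claim that $p':=\bar y^I+\frac{\delta}{|I|+1}d$ lies in $M^k_u$. This follows from convexity if $u(x(p))\notin(0,1)$. Otherwise $u$ is not constant on $I$, so some $z\in I$ has $u(z)\le-1$ or $u(z)\ge2$. The midpoint of $p$ and $y^z$ then lies in $M^k$ and satisfies the disjunction. Therefore

$$p'=\frac1{|I|+1}\Big(2\cdot\frac{p+y^z}2+\sum_{z'\in I\setminus\{z\}}y^{z'}\Big)\in M^k_u.$$

There are finitely many 2-partitions, so one positive step length works for all $u$. □

**Theorem 7** *The split rank of (2) is at least $\rho(U)$. If the side constraints describe $\operatorname{conv}(U)$, then it equals $\rho(U)$.*

**Proof:** If $k<\rho(U)$, some $d\in T_k(U)$ has $\alpha^Td<0$. Since $\alpha^T\bar y^U=1$, Proposition 6 gives a point of $M^k$ that violates (2).

Now let the side constraints describe $\operatorname{conv}(U)$. We show by induction on $k$ that, for every nonempty face $F$ of $\operatorname{conv}(U)$ and $I=U\cap F$,

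$$y\in M^k,\ x(y)\in F\quad\Longrightarrow\quad y-\bar y^I\in T_k(I). \tag{4}$$

For $k=0$ this follows from the definition. Let $y\in M^{k+1}$ with $x(y)\in F$. Then $y-\bar y^I\in T_k(I)$, because $M^{k+1}\subseteq M^k$.

Let $u$ define a 2-partition $\{I_0,I_1\}$ of $I$. Then $0\le u\le1$ on $F$, and the sets $F_j=F\cap\{u=j\}$ are faces with $U\cap F_j=I_j$. Since $y\in M^k_u$ and $F$ is a face, $y=\mu_0y^0+\mu_1y^1$ is a convex combination of points $y^j\in M^k$ with $x(y^j)\in F_j$. Thus

$$y-\bar y^I=\mu_0(y^0-\bar y^{I_0})+\mu_1(y^1-\bar y^{I_1})+(\mu_0\bar y^{I_0}+\mu_1\bar y^{I_1}-\bar y^I)$$

lies in $T_k(I_0)+T_k(I_1)+N(I)$. This proves (4). If $\rho(U)$ is finite, then (4) with $I=U$ shows that (2) is valid for $M^{\rho(U)}$. □

The number $\rho(U)$ does not involve the side constraints. By Theorem 7, it is the minimum split rank over all side constraints that $U$ satisfies.

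We first apply the theorem in the setting of [13]. There one assumes that, for some set $S$ of columns, the points $f+r^i/\alpha_i$ ($i\in S$, $\alpha_i>0$) and the rays $r^i$ ($i\in S$, $\alpha_i=0$) generate a polyhedron $\tilde Q$ of dimension $|S|-1$ whose affine hull contains $f$. The *restricted lattice-free set* is $Q=\operatorname{conv}(\tilde Q\cup\{f\})$.

For a nonempty finite set $I$ of integer points of $Q$, put $\operatorname{depth}(I)=0$ if $I$ lies in a facet of $Q$. Otherwise put

$$\operatorname{depth}(I)=1+\min_{\{I_0,I_1\}}\max\{\operatorname{depth}(I_0),\operatorname{depth}(I_1)\},$$

where the minimum runs over the 2-partitions of $I$ and is $\infty$ if there are none.

**Corollary 8** *In this setting, let $U$ be a set of $l\ge1$ integer points of $Q$ that satisfy the side constraints. Then the split rank of (2) is at least $\operatorname{depth}(U)$. If no two points of $U$ lie on the same facet of $Q$, then $\operatorname{depth}(U)\ge\lceil\log_2l\rceil$ and $l\le m+1$.*

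**Proof:** The map $x(\cdot)$ is a bijection from $\{y\mid\operatorname{supp}(y)\subseteq S,\ \alpha^Ty=1\}$ onto $\operatorname{aff}(\tilde Q)$, and it sends the nonnegative vectors onto $\tilde Q$. Let $\lambda$ be the preimage of $f$, so that $R\lambda=0$ and $\alpha^T\lambda=1$. Points of $Q\setminus\tilde Q$ are interior to $P$. Hence every $z\in U$ has a nonnegative preimage $y^z$ and is tight.

If $\lambda_i>0$, then in these coordinates $y_i\ge0$ is valid for $Q$ and is strict at $f$. So the points of $Q$ with $y_i=0$ lie in a common facet. Consequently, if $I$ lies in no facet, then $C(I)$ contains every $i$ with $\lambda_i>0$, and $-\lambda\in T_0(I)$.

If $\operatorname{depth}(I)>k+1$, every 2-partition of $I$ has a part of depth greater than $k$. Induction with (3) therefore gives $-\lambda\in T_k(I)$ whenever $\operatorname{depth}(I)>k$. Thus $\rho(U)\ge\operatorname{depth}(U)$.

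Finally, each $z\in U$ has $y^z_i=0$ for some $i$ with $\lambda_i>0$. Otherwise $y^z-\delta\lambda$ would lie in $M^{\mathbb Z}$ for small $\delta>0$ and violate (2). So single points have depth 0. If no two points share a facet, it follows that $l\le2^{\operatorname{depth}(U)}$ and $l\le|S|\le m+1$. □

Corollary 8 contains Theorem 8 and Corollary 9 of [13]. It also gives infinite rank for the simplex of Li and Richard [15], with vertices $0,me^1,\dots,me^m$ and $m\ge2$, because these vertices have no 2-partition. The next example shows that the depth can be finite and linear in $m$.

**Example 9** Let $U_1=\{0,1\}\subseteq\mathbb Z$. Suppose that $U_j\subseteq\mathbb Z^{2j-1}$ has exactly one 2-partition, given by the coordinate $x_h$. Put

$$U_{j+1}=\big(U_j\times\{(0,0)\}\big)\cup\{(0,1,0),\,(2e^h,1,5)\}\subseteq\mathbb Z^{2j-1}\times\mathbb Z\times\mathbb Z.$$

By induction, $U_{j+1}$ is the vertex set of a full-dimensional simplex with no other integer points. Let $u$ be integral with values in $\{0,1\}$ on $U_{j+1}$. If $u$ were not constant on the old points, its values at the two new points would differ by $\pm2$ modulo 5, which is impossible. So $u$ is constant on the old points. Its values at the new points are then congruent modulo 5, and hence equal. Thus $x_{2j}$ gives the only 2-partition of $U_{j+1}$.

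Let $j\ge2$ and $m=2j-1$, and number the points of $U_j$ cyclically as $z^0,\dots,z^m$. For a small rational $\varepsilon>0$, define $v^0,\dots,v^m$ by

$$z^i=(1-\varepsilon)v^{i+1}+\frac\varepsilon m\sum_{t\ne i}v^t.$$

The simplex $P=\operatorname{conv}\{v^0,\dots,v^m\}$ is close to $\operatorname{conv}(U_j)$. Its only integer points are therefore the $z^i$, one in the relative interior of each facet. With columns $v^i-f$, Corollary 8 gives the bound $\operatorname{depth}(U_j)=(m+1)/2$ in place of $\lceil\log_2(m+1)\rceil$. □

### 2.2 Lattice-Free Polytopes

Throughout this subsection we make the following assumption.

**Assumption A:** $P$ is a polytope, and each of its vertices has the form $f+r^i/\alpha_i$. The set $U$ consists of $l\ge1$ integer points that satisfy the side constraints and lie in the relative interiors of distinct facets of $P$. □

Further columns are allowed. Fix one column for each vertex. Writing $z\in U$ as a convex combination of the vertices of its facet, with positive weights, gives a vector $y^z$ that shows $z$ to be tight. Its support $C(z)$ consists of the columns of those vertices.

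Let $a^z$ be an outer normal of the facet containing $z$, and put

$$g(z)=\frac{a^z}{(a^z)^T(z-f)}.$$

The vectors $g(z)$ are distinct vertices of the polar of $P-f$. Moreover,

$$\alpha_i=g(z)^Tr^i\ \ \forall i\in C(z),\qquad\operatorname{span}\{r^i\mid i\in C(z)\}=\mathbb R^m. \tag{5}$$

Two facets are *adjacent* if they meet in a face of dimension $m-2$. The facets of a simplex are pairwise adjacent, and this property alone is enough for the logarithmic bound. The triangle argument below is classical in the study of Minkowski summands (Shephard [18]). Valerdi [20] combines such indecomposability with halving to bound the depth of polytopes that arise from neural networks.

**Theorem 10** *Under Assumption A, if the facets containing the points of $U$ are pairwise adjacent, then the split rank of (2) is at least $\lceil\log_2l\rceil$.*

**Proof:** Let $K(I)=\{d\mid Rd=0,\ \operatorname{supp}(d)\subseteq C(I)\}$ and $K^0(I)=\sum_{z\in I}K(\{z\})$. Then $K(I)\subseteq T_0(I)$, and induction with (3) gives $K^0(I)\subseteq T_k(I)$ for all $k$. We claim that

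$$K^0(I)=\{d\in K(I)\mid\alpha^Td=0\}\ne K(I)\qquad\text{if }|I|\ge2. \tag{6}$$

By (5), $\alpha$ is orthogonal to $K^0(I)$. If it were orthogonal to $K(I)$, one vector $c$ would satisfy $\alpha_i=c^Tr^i$ on all of $C(I)$. Then $g(z)=c$ for all $z\in I$, which is false.

Now let $\beta$ be any vector orthogonal to $K^0(I)$. For each $z\in I$ there is a vector $c^z$ with $\beta_i=(c^z)^Tr^i$ on $C(z)$. By adjacency, the columns in $C(z)\cap C(z')$ span a hyperplane for $z\ne z'$. By (5), its normal is $g(z)-g(z')$. Hence

$$c^z-c^{z'}=\theta_{zz'}\big(g(z)-g(z')\big)$$

for some scalar $\theta_{zz'}$. No three vertices of a polytope are collinear, so adding these equations around a triangle shows that its three scalars agree. Thus all $\theta_{zz'}$ have a common value $\theta$, and $c^z-\theta g(z)$ does not depend on $z$. It follows that $\beta^Td=\theta\alpha^Td$ for $d\in K(I)$. So $\beta$ is orthogonal to $\{d\in K(I)\mid\alpha^Td=0\}$, which proves (6).

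We now show by induction that $K(I)\subseteq T_k(I)$ whenever $|I|>2^k$. The case $k=0$ was noted above. If $|I|>2^{k+1}$, every 2-partition has a part, say $I_0$, with $|I_0|>2^k$. By (6),

$$K(I)=K(I_0)+K^0(I_1)\subseteq T_k(I_0)+T_k(I_1),$$

and (3) completes the induction. By (6), $K(U)$ contains a vector $d$ with $\alpha^Td<0$ if $l\ge2$. Hence $\rho(U)>k$ whenever $l>2^k$. □

**Example 11** Let $m\ge5$, and assign distinct positive integers $t_z$ to the points $z\in\{0,1\}^{m-4}$. For a large integer $D$, let $P$ consist of all $(x,w)\in\mathbb R^{m-4}\times[-\frac12,\frac12]^4$ with

$$(2z-\bar1)^T(2x-\bar1)+D\sum_{i=1}^4w_it_z^i\le m-4\qquad\forall z\in\{0,1\}^{m-4}.$$

The integer points of $P$ are the points $(z,0)$, and each satisfies only its own inequality at equality. Given $z\ne z'$, take $x=\frac12\bar1$ and define $w$ by the polynomial identity

$$D\sum_{i=1}^4w_it^i=(m-4)\big(1-(1-t/t_z)^2(1-t/t_{z'})^2\big).$$

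For large $D$ this is a point of $P$ at which exactly the inequalities of $z$ and $z'$ hold at equality. So these $2^{m-4}$ facets are pairwise adjacent. With a column pointing to each vertex, the split rank is at least $m-4$ for every $f$. □

Without adjacency, the rank is controlled by the way $g(z)$ varies with $z$. The next proof uses the fact that a node at depth $k$ of a decision tree is described by a polynomial of degree at most $k$. This is familiar from Boolean complexity (Nisan and Szegedy [17]) and from the hierarchy of Sherali and Adams [19].

**Proposition 12** *Under Assumption A, if (2) has split rank at most $k$, then every coordinate of $g$ agrees on $U$ with a polynomial of degree at most $k$.*

**Proof:** Fix a coordinate $j$. By (5), for each $z\in U$ there is a vector $d^z$ supported in $C(z)$ with $Rd^z=e^j$, and it satisfies $\alpha^Td^z=g_j(z)$.

Call $\nu\in\mathbb R^I$ *$t$-balanced* if $\sum_{z\in I}\nu_zh(z)=0$ for every polynomial $h$ of degree at most $t$. We claim that

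$$\nu\in\mathbb R^I\text{ is }t\text{-balanced}\quad\Longrightarrow\quad d:=\sum_{z\in I}\nu_zd^z\in T_t(I). \tag{7}$$

For $t=0$, the vector $d$ is supported in $C(I)$ and $Rd=(\sum_z\nu_z)e^j=0$.

Let $\nu$ be $(t+1)$-balanced. By induction, $d\in T_t(I)$. Let $u$ define a 2-partition $\{I_0,I_1\}$ of $I$. For $h$ of degree at most $t$,

$$\sum_{z\in I_1}\nu_zh(z)=\sum_{z\in I}\nu_zu(z)h(z)=0,$$

and the same holds for $I_0$ with $1-u$ in place of $u$. So both restrictions of $\nu$ are $t$-balanced, and $d\in T_t(I_0)+T_t(I_1)$. This proves (7).

Suppose that $g_j$ agrees on $U$ with no polynomial of degree at most $k$. By linear algebra, some $k$-balanced $\nu\in\mathbb R^U$ has $\sum_z\nu_zg_j(z)<0$. The vector $d$ in (7) then lies in $T_k(U)$ and has $\alpha^Td<0$. This contradicts Theorem 7. □

Let $\deg(U)$ be the least $k$ such that every function $U\to\mathbb R$ agrees with a polynomial of degree at most $k$. For almost every $f$, the function $g$ requires this full degree.

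**Theorem 13** *Let $P$ be a rational lattice-free polytope, and let $U$ be a set of $l\ge1$ integer points in the relative interiors of distinct facets. There is a nonzero polynomial $q$ of degree at most $l-1$, depending only on $P$ and $U$, with the following property. For every rational $f\in\operatorname{interior}(P)$ with $q(f)\ne0$, and all columns and side constraints that satisfy Assumption A, the split rank $k$ of (2) is at least $\deg(U)$. In particular, if $k$ is finite, then*

$$\binom{m+k}{k}\ge l,\qquad\text{and}\qquad\sum_{i=0}^k\binom mi\ge l\ \text{ if }U\subseteq\{0,1\}^m. \tag{8}$$

**Proof:** The case $l=1$ is trivial, so let $l\ge2$. Then $\deg(U)\ge1$, and there is a nonzero $(\deg(U)-1)$-balanced vector $\nu\in\mathbb R^U$. Choose $z^*$ with $\nu_{z^*}\ne0$ and $j$ with $a^{z^*}_j\ne0$. Consider

$$\sum_{z\in U}\nu_zg_j(z)=\sum_{z\in U}\frac{\nu_za^z_j}{(a^z)^T(z-f)}=\frac{q(f)}{\prod_{z\in U}(a^z)^T(z-f)},$$

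where the last equality defines $q$. Let $f$ tend to $z^*$ from the interior of $P$. Since $z^*$ lies on only one facet, the term of $z^*$ is unbounded and all other terms stay bounded. Hence $q$ is not the zero polynomial.

If $q(f)\ne0$, then $g_j$ is not orthogonal to $\nu$, so it agrees on $U$ with no polynomial of degree less than $\deg(U)$. Proposition 12 gives $k\ge\deg(U)$.

The monomials of degree at most $k$ therefore span $\mathbb R^U$, and there are $\binom{m+k}{k}$ of them. On 0-1 points the multilinear monomials suffice. This proves (8). □

For $k\ge1$ we have $\binom{m+k}{k}\le(e(1+m/k))^k$. So for each $c>0$ there is a $c'>0$ such that (8) and $l\ge2^{cm}$ imply $k\ge c'm$.

When $l$ is small, (8) is weak. For maximal lattice-free polytopes, the next result guarantees in general position the largest value that the bound of [13] can take. By a theorem of Lovász [16], every facet of such a polytope has an integer point in its relative interior.

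**Theorem 14** *Under Assumption A, suppose that there are no side constraints, that $U$ meets every facet of $P$, and that $f$ lies on no hyperplane spanned by vertices of $P$. Then the split rank of (2) is at least $\lceil\log_2(m+1)\rceil$.*

**Proof:** For $J\subseteq U$, let $P_J$ be the convex hull of the facets that meet $J$. Call $J$ *one-sided* if $f\notin P_J$. If $J$ is not one-sided, the hypothesis on $f$ places it in the interior of $P_J$. In that case there is a vector $\lambda^J\ge0$ with support exactly $C(J)$ and $R\lambda^J=0$.

The set $U$ is not a union of $m$ one-sided sets $J_1,\dots,J_m$. Otherwise, choose vectors $c^t$ with $(c^t)^T(x-f)>0$ on $P_{J_t}$. Choose $r\ne0$ orthogonal to $c^1,\dots,c^{m-1}$, with $(c^m)^Tr\le0$. The ray from $f$ in direction $r$ then meets no facet of $P$, which is impossible.

We claim that if $I$ is not a union of $2^k$ one-sided sets, then every $d$ supported in $C(I)$ is a feasible direction of $M^k$ at $\bar y^I$. This is clear for $k=0$.

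Assume the claim for $k$, and suppose that $I$ is not a union of $2^{k+1}$ one-sided sets. An integral $u$ divides $I$ into the points with $u\le0$ and those with $u\ge1$. One of these sets, say $J$, is not a union of $2^k$ one-sided sets. In particular, $\lambda^J$ exists. By induction, $p^J:=\bar y^J-\delta_J\lambda^J$ lies in $M^k$ for some $\delta_J>0$. Since $x(p^J)\in\operatorname{conv}(J)$,

$$H_J:=\operatorname{conv}(M^{\mathbb Z}\cup\{p^J\})\subseteq M^k_u.$$

By (∗), the feasible directions of $H_J$ at $\bar y^I$ include $-\lambda^J$ and $\bar y^J-\bar y^I$. They also include $\mathbb R^n_+$, because $y^z+te^i\in M^{\mathbb Z}$ whenever $t>0$ and $tr^i$ is integral. For $d$ supported in $C(I)$, write

$$d=-s\lambda^J+t(\bar y^J-\bar y^I)+\big[(d+t\bar y^I)+(s\lambda^J-t\bar y^J)\big].$$

The bracket is nonnegative if first $t$ and then $s$ is chosen large. So $d$ is a feasible direction of $H_J$ at $\bar y^I$. Only finitely many sets $H_J$ occur, and the claim follows for $k+1$.

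If $2^k\le m$, the claim applies to $I=U$ and $d=-\bar y^U$. Hence (2) is not valid for $M^k$. □

### 2.3 Tightness

We next show that the bound (8) for 0-1 points is attained when side constraints are allowed. Without side constraints it cannot be raised by more than one round.

**Proposition 15** *Let $1\le k\le m$, and let $U$ consist of the $l=\sum_{i\le k}\binom mi$ points of $\{0,1\}^m$ with at most $k$ ones. There are a rational lattice-free polytope $P$, with the points of $U$ in the relative interiors of distinct facets, and a nonempty open set $O\subseteq P$ such that the following holds. For every rational $f\in O$ and any columns, (2) has split rank at most $k+1$. If the side constraints describe $\operatorname{conv}(U)$, its rank is at most $k$.*

**Proof:** Let $B=[\frac38,\frac58]^m$ and $f\in B$. The *cut of* a function $\phi$ is the inequality $\sum_i\phi(r^i)y_i\ge1$.

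*Step 1: a family of cuts of low rank.* For $\sigma\in\{0,1\}$ put $\eta_j^\sigma(r)=r_j/(\sigma-f_j)$. Then $\eta_j^0(x-f)\ge1$ if $x_j\le0$, and $\eta_j^1(x-f)\ge1$ if $x_j\ge1$. For each $v\in U$ choose a probability vector $c^v\in\mathbb R^m$. If $v$ has ones in the positions $j_1,\dots,j_{|v|}$, define

$$\phi^v_0=\sum_{j=1}^mc^v_j\max\{\eta^0_j,\eta^1_j\},\qquad\phi^v_t=\max\Big\{\eta^0_{j_t},\ \tfrac12\big(\eta^1_{j_t}+\phi^v_{t-1}\big)\Big\}\quad(1\le t\le|v|).$$

Let $\phi=\frac1l\sum_{v\in U}\phi^v_{|v|}$. These functions are convex and positively homogeneous. By induction, each is at least 1 at $x-f$ for every $x\in\mathbb Z^m$.

The cut of $\phi^v_0$ is a convex combination of split cuts. The cut of $\phi^v_t$ holds when $x_{j_t}\le0$, and it follows from the cut of $\phi^v_{t-1}$ when $x_{j_t}\ge1$. So it has rank at most $t+1$, and the cut of $\phi$ has rank at most $k+1$.

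Suppose that the side constraints describe $\operatorname{conv}(U)$, and let $|v|=k$. Let $F_t$ be the face of $\operatorname{conv}(U)$ on which $x_{j_{t+1}}=\dots=x_{j_k}=1$. We claim that the cut of $\phi^v_t$ holds for all $y\in M^t$ with $x(y)\in F_t$. For $t=0$ this is true because $F_0=\{v\}$. For $t\ge1$, such a $y$ is a convex combination of points of $M^{t-1}$ that have $x_{j_t}=0$ or $x\in F_{t-1}$, so the claim follows by induction. Since $F_k=\operatorname{conv}(U)$, the cut of $\phi$ now has rank at most $k$.

*Step 2: the slopes of $\phi$.* Let $z\in U$. Then $\eta_j^{z_j}(z-f)=1$ and $\eta_j^{1-z_j}(z-f)<0$. Hence, at $z-f$, each maximum above has one term equal to 1 and the other below $\frac12$. All terms are 4-Lipschitz in the maximum norm. So within distance $\frac1{16}$ of $z-f$,

$$\phi=\sum_jw^z_j\eta_j^{z_j},\qquad w^z=h^z+\frac1l\sum_{v\le z}2^{-|v|}c^v. \tag{9}$$

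Here $w^z$ is a probability vector, and $h^z\ge0$ depends neither on $f$ nor on the $c^v$. The affine map $(c^v)_{v\in U}\mapsto(w^z)_{z\in U}$ is triangular with nonzero diagonal. It is therefore a homeomorphism of the affine space of tuples of vectors with coordinate sum 1.

Let $(\bar w^z)$ be the image of the tuple with all $c^v=\frac1m\bar1$. Its entries are positive, and every nearby tuple in that affine space arises from probability vectors $c^v$.

*Step 3: the polytope.* Put $a^z_j=(2z_j-1)\bar w^z_j$, so that $z$ is the unique maximizer of $(a^z)^Tx$ over $[0,1]^m$. Let

$$D_z=\{x\mid(a^z)^T(x-z)=0,\ \|x-z\|_\infty\le\varepsilon\},\qquad P=\operatorname{conv}\Big(B\cup\bigcup_{z\in U}D_z\Big).$$

For a small rational $0<\varepsilon\le\frac1{16}$, the sets $D_z$ are distinct facets of $P$. The numbers

$$w^z_j=\frac{a^z_j(z_j-f_j)}{(a^z)^T(z-f)}$$

sum to 1 over $j$, and they equal $\bar w^z_j$ at $f=\frac12\bar1$. So for all $f$ in an open neighborhood $O\subseteq B$ of $\frac12\bar1$, they arise from probability vectors $c^v$.

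For this choice, (9) gives $\phi(x-f)=1$ on each $D_z$, and the Lipschitz bound gives $\phi(x-f)\le1$ on $B$. Thus $\phi(x-f)\le1$ on $P$, that is, $\phi\le\pi^P$. It follows that $P$ is lattice-free and that the cut of $\phi$ implies (2). □

Taking $k=1$ gives $l=m+1$ and rank at most 2. So the adjacency hypothesis of Theorem 10 cannot be dropped, even for generic $f$.

### 2.4 Octahedral Cut

We return to the polytope of Example 3, which was introduced as a source of cuts by Balas *et al.* [3]. We now let $f$ be any rational point in its interior.

**Proposition 16** *Let $P=\{x\mid\sum_j|2x_j-1|\le m\}$, with a column pointing to each of its $2m$ vertices. Let $p$ be the number of coordinates of $f$ different from $\frac12$. Without side constraints, the split rank of (2) is at least $\min\{m,p+1\}$. With the side constraints $0\le x\le\bar1$, it equals $\min\{m,p+1\}$.*

**Proof:** Take $U=\{0,1\}^m$, and write $\sigma=2z-\bar1$ and $\theta=2f-\bar1$. Let $S$ be the support of $\theta$. Then $g(z)=2\sigma/(m-\sigma^T\theta)$. Since $\sum_j|\theta_j|<m$,

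$$\frac1{m-\sigma^T\theta}=\int_0^\infty e^{-mt}\prod_{j\in S}\big(\cosh(t\theta_j)+\sigma_j\sinh(t\theta_j)\big)\,dt.$$

For each $S'\subseteq S$, the coefficient of $\prod_{j\in S'}\sigma_j$ is the integral of a function of constant nonzero sign, so it is nonzero. Choose $i\notin S$ if $p<m$, and any $i$ otherwise. The multilinear expansion of $g_i$ contains the monomial $\sigma_i\prod_{j\in S\setminus\{i\}}\sigma_j$, of degree $\min\{m,p+1\}$. Among the polynomials that agree with $g_i$ on $U$, the multilinear one has the least degree. Proposition 12 gives the lower bound in both cases.

Now impose $0\le x\le\bar1$. By sequential convexification [2], $t$ further rounds place a relaxation inside the convex hull of its points at which $t$ prescribed coordinates of $x$ are integral. So the rank is at most $m$. To see that it is at most $p+1$, it suffices to verify (2) for those $y\in M^1$ whose coordinates $x_j$, $j\in S$, are integral. Put $\sigma_j=2x_j-1$ for $j\in S$. Maximizing $g(z)^Tr$ over the remaining signs gives

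$$\pi^P(r)\ge\frac{2\sum_{j\in S}\sigma_jr_j+2\sum_{j\notin S}|r_j|}{m-\sum_{j\in S}\sigma_j\theta_j}.$$

For $j\in S$ we have $\sum_i2\sigma_jr^i_jy_i=1-\sigma_j\theta_j$. For $j\notin S$, the split cut $\sum_i2|r^i_j|y_i\ge1$ holds on $M^1$. Adding these relations gives $\alpha^Ty\ge1$. □

Thus one fixed lattice-free set yields a cut of rank 1 at its center, and cuts of rank at least $m$ at points arbitrarily close to the center. In particular, Theorem 13 must exclude some points $f$.

## 3 Discussion

Theorem 7 identifies the best lower bound that holds under all side constraints satisfied by a given set of tight points. Theorems 10 and 13 show that the facets of $P$ can force a rank linear in the number of rows, where counting points on a simplex gives only a logarithmic bound. Three questions remain.

First, the polytopes of Proposition 15 are not required to be maximal. For maximal lattice-free polytopes and generic $f$, Theorems 13 and 14 both apply, and we do not know the best bound in terms of $m$ and $l$.

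Second, for integer points that are not 0-1 vectors, we have not determined how far the count $\binom{m+k}{k}$ in (8) can be lowered. By Proposition 15, it cannot go below $\sum_{i\le k}\binom mi$.

Third, $\rho(U)$ is shown to be exact only when $x$ is confined to $\operatorname{conv}(U)$. The proof of Theorem 14 uses the unbounded directions of (1), which the recursion (3) ignores. Building these directions into (3) may give stronger bounds when there are no side constraints.

## References

[1] E. Balas. Intersection cuts - a new type of cutting planes for integer programming. *Oper. Res.*, 19:19–39, 1971.

[2] E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

[3] E. Balas, V. J. Bowman, F. Glover, and D. Sommer. An intersection cut from the dual of the unit hypercube. *Oper. Res.*, 19:40–44, 1971.

[4] A. Basu, G. Cornuéjols, and F. Margot. Intersection cuts with infinite split rank. *Math. Oper. Res.*, 37:21–40, 2012.

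[5] A. Bhardwaj and V. Narayanan. A polynomial bound on split rank. arXiv:2611.16231, 2026.

[6] M. Bodur, S. Dash, and O. Günlük. Cutting planes from extended LP formulations. *Math. Programming*, 161:159–192, 2017.

[7] M. Conforti, A. Del Pia, M. Di Summa, and Y. Faenza. Reverse split rank. *Math. Programming*, 154:273–303, 2015.

[8] W. J. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Math. Programming*, 47:155–174, 1990.

[9] G. Cornuéjols and Y. Li. On the rank of mixed 0,1 polyhedra. *Math. Programming*, 91:391–397, 2002.

[10] S. Dash and Y. Dubey. On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344, 2021.

[11] S. Dash and O. Günlük. On mixing inequalities: rank, closure, and cutting-plane proofs. *SIAM J. Optim.*, 20:1090–1109, 2009.

[12] A. Del Pia. On the rank of disjunctive cuts. *Math. Oper. Res.*, 37:372–378, 2012.

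[13] S. S. Dey. A note on split rank of intersection cuts. CORE Discussion Paper 2008/56, 2008. Journal version in *Math. Programming*, 130:107–124, 2011. Statement numbers refer to the 2008 version.

[14] S. S. Dey and Q. Louveaux. Split rank of triangle and quadrilateral inequalities. *Math. Oper. Res.*, 36:432–461, 2011.

[15] Y. Li and J.-P. P. Richard. Cook, Kannan and Schrijver's example revisited. *Discrete Optimization*, 5:724–734, 2008.

[16] L. Lovász. Geometry of numbers and integer programming. In M. Iri and K. Tanabe, editors, *Mathematical Programming: Recent Developments and Applications*, pages 177–201. Kluwer, 1989.

[17] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4:301–313, 1994.

[18] G. C. Shephard. Decomposable convex polyhedra. *Mathematika*, 10:89–95, 1963.

[19] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3:411–430, 1990.

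[20] J. L. Valerdi. On minimal depth in neural networks. arXiv:2402.15315, 2024.
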